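# ON THE COMPLEXITY OF PARAMETRIC TRUST REGION SUBPROBLEMS AND OF QUADRATIC PROGRAMS WITH A FIXED NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tikhonov regularization of the total least squares problem (TRTLS) is solved by minimizing the value of a trust region subproblem over a parameter. We study a model problem of this type with $d$ parameters, together with the minimization of a quadratic function of $n$ variables subject to $m=d+1$ quadratic constraints, one of which is a ball. For fixed $m$ and $\delta>0$ and normalized data, we give a randomized algorithm that solves both problems globally, to accuracy $\epsilon$ in the objective and the constraints, in $(n^{m+\delta}+n^3)\log^{O(1)}(n/\epsilon)$ bit operations. If $m\ge3$ and the randomized strong exponential time hypothesis holds, then no algorithm solves either problem in $n^{m-\delta}\log^{O(1)}(n/\epsilon)$ operations. Under this hypothesis the exponent is therefore exactly $m$ for every $m\ge3$. The algorithm replaces $\mathbb R^n$ by about $n^{m+\delta}$ subspaces of polylogarithmic dimension. Given a bound on the norm of the solution, it also solves TRTLS with a general regularization matrix and a fixed number of data sources.

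**Key words.** trust region subproblem, quadratically constrained quadratic programming, total least squares, nonconvex optimization, polynomial partitioning, fine-grained complexity

**AMS subject classifications.** 90C20, 90C26, 90C60, 65F20

## 1. Introduction.

Regularized methods for a linear system $Ax\approx b$ with noise in both $A$ and $b$ lead to nonconvex problems in which the variables enter through only a few quadratic functions. The basic example is the Tikhonov regularization of the total least squares problem, introduced by Beck and Ben-Tal [4]:

$$\text{(TRTLS)}\qquad \min_{x\in\mathbb R^n}\left\{\frac{\|Ax-b\|^2}{\|x\|^2+1}+\rho\|Lx\|^2\right\}.\tag{1}$$

Fixing $\|x\|$ turns (1) into a trust region subproblem (TRS), whose value must then be minimized over one parameter. It is shown in [4] that this value is unimodal when $L=I$ and a mild condition holds, and that unimodality can fail for other $L$. Xia, Wang, and Yang [18] gave a global branch-and-bound method, which costs $O(n^3/\sqrt\epsilon)$ under a regularity assumption.

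More quadratic functions appear when constraints are added or when the data come from sources with different noise covariances [8]. We consider two model problems. The first is the minimization of the value of a TRS over $d$ parameters:

$$\text{(PTRS)}\qquad \min_{t\in[-1,1]^d}\Big\{\mathcal G(t)\equiv K\|t\|^2+\min_{\|x\|=1}\Big(h_0(x)+\sum_{i=1}^dt_ih_i(x)\Big)\Big\}.\tag{2}$$

The second is the quadratic program with $m=d+1$ constraints:

$$\text{(QP)}\qquad \min\{q_m(x):\ \|x\|\le1,\ q_i(x)\le c_i,\ i=1,\dots,m-1\}.\tag{3}$$

The functions $h_i$ and $q_i$ are quadratic and need not be convex.

For fixed $m$ these problems are solvable in polynomial time. This follows from the work of Barvinok [2], Grigoriev and Pasechnik [11], and Bienstock [5], where the dependence on the dimension is $n^{O(m)}$. For $m=2$, Sakaue et al. [16] gave an $O(n^6)$ method based on a two-parameter eigenvalue problem. A generic problem with $m$ active constraints has $2^m\binom nm$ complex critical points [14]. This count is not an upper bound on the cost, since writing down one critical point already takes $n$ operations. It is not a lower bound either, since an algorithm need not visit all of them.

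In this paper we show that, for every fixed $m$ and $\delta>0$, a randomized algorithm solves (2) and (3) with normalized data to accuracy $\epsilon$ in

$$(n^{m+\delta}+n^3)\log^{O(1)}(n/\epsilon)\tag{4}$$

bit operations. We also show that for $m\ge3$ the bound $n^{m-\delta}\log^{O(1)}(n/\epsilon)$ is impossible, assuming the randomized strong exponential time hypothesis.

The results are stated in section 2. In section 3 we show that it suffices to approximate the solution of one linear system depending on $m$ multipliers. In section 4 the space of multipliers is cut into about $D^m$ cells, on each of which this solution stays close to a subspace of dimension about $n/D$. The model here is polynomial partitioning [12, 1]. The new ingredient is Lemma 4.1, which replaces the usual count of cells met by a hypersurface with a bound on a sum of dimensions. Section 5 applies the construction recursively and treats (TRTLS). Finally, the lower bound is proved in section 6.

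## 2. Formulation and main results.

We fix $m\ge2$ and $\delta\in(0,1)$. We take $\epsilon\in(0,1/4)$ and write $\ell=\lceil\log_2(n/\epsilon)\rceil$. Implied constants depend on $m$, and in sections 2 and 5 also on $\delta$. Vector norms are Euclidean and matrix norms are spectral. We assume that

$$q_i(x)=x^TQ_ix-2f_i^Tx,\qquad Q_i=Q_i^T,\quad\|Q_i\|\le1,\quad\|f_i\|\le1.\tag{5}$$

Thus $q_i$ is 4-Lipschitz on the unit ball. In (2), $0\le K\le1$ and each $h_i$ has the form (5) plus a constant in $[-1,1]$. Data of magnitude $2^b$ are brought to this form by scaling, which adds $O(b+\log n)$ to $\ell$. Entries are read to $O(\ell)$ bits.

To *solve* (3) *to accuracy* $\epsilon$ is either to report correctly that it is infeasible or to return a point of the unit ball with two properties. It violates each constraint by at most $\epsilon$, and its objective value is at most $\epsilon$ above that of every feasible point. To solve (2) is to return its value to within $\epsilon$, together with an $\epsilon$-optimal $t$.

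DEFINITION 2.1. *A family of subspaces of $\mathbb R^n$ is an $\epsilon$-cover for $q_1,\dots,q_m$ if, for every $x$ with $\|x\|\le1$, one of the subspaces contains a point $x'$ such that*

$$\|x'\|=\|x\|,\qquad q_i(x')\le q_i(x)+\epsilon,\quad i=1,\dots,m.$$

THEOREM 2.1. *Under* (5), *a randomized algorithm of cost* (4) *produces $n^{m+\delta}\ell^{O(1)}$ subspaces of dimension $\ell^{O(1)}$ that form an $\epsilon$-cover with probability at least $1-\epsilon$. For each subspace it returns the restrictions of the $q_i$ in an orthonormal basis. A coordinate vector is mapped back to $\mathbb R^n$ in $n^2\ell^{O(1)}$ operations.*

THEOREM 2.2. *With probability at least $1-\epsilon$, the normalized problems* (3) *and* (2), *where $d=m-1$, can be solved to accuracy $\epsilon$ at cost* (4).

The randomized form of the *strong exponential time hypothesis* (SETH) [13] is the following statement. For every $\gamma>0$ there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT with $\nu$ variables in time $O(2^{(1-\gamma)\nu})$.

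THEOREM 2.3. *Let $m\ge3$, and assume the randomized SETH. Then neither* (3) *nor* (2), *where $d=m-1$, can be solved to accuracy $\epsilon$ with probability $2/3$ in $n^{m-\delta}\ell^{O(1)}$ bit operations.*

*Remarks.*

1. Theorems 2.1 and 2.2 require no constraint qualification, spectral gap, or genericity.
2. The power of $\ell$ in (4) is large and grows as $\delta\to0$. We make no claim of practical efficiency.
3. The hard instances have $\log(1/\epsilon)$ equal to a small power of $n$. Theorem 2.3 says nothing about a fixed accuracy.

## 3. Reduction to the space of multipliers.

As in [11, 16], we describe candidate solutions by their multipliers. For $z=(\mu,\lambda)\in\mathbb R^{m-1}\times\mathbb R$ and $\xi\in\mathbb R^n$, let

$$Q(\mu)=Q_m+\sum_{i<m}\mu_iQ_i,\qquad g(\mu)=f_m+\xi+\sum_{i<m}\mu_if_i,\qquad M(z)=Q(\mu)-\lambda I.$$

When $M(z)$ is nonsingular, $x(z)$ denotes the solution of

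$$M(z)x=g(\mu).\tag{6}$$

A random perturbation $\xi$ is a known remedy for the hard case of the TRS [6]. We need a quantitative version for $m$ multipliers.

LEMMA 3.1. *Let $n\ge m$, and let the entries of $\xi$ be independent and normal with mean $0$ and variance $\epsilon^2/(4n)$. There is an $R=2^{O(\ell)}$ with the following property. For each $x_0$ with $\epsilon\le\|x_0\|\le1$, with probability at least $1/2$ some $z\in[-R,R]^m$ satisfies*

$$\|M(z)^{-1}\|\le R,\qquad \|x_0\|-\epsilon\le\|x(z)\|\le\|x_0\|,\qquad q_i(x(z))\le q_i(x_0)+10\epsilon\quad\forall i.\tag{7}$$

*Proof.* We work on the event $\|\xi\|\le\epsilon$, which has probability at least $3/4$. Put $c_m=q_m(x_0)+7\epsilon$. Let $\Gamma$ be the box of all $(c_1,\dots,c_{m-1},\beta)$ with

$$c_i-q_i(x_0)\in[7\epsilon,8\epsilon],\qquad \sqrt\beta\in[\|x_0\|-\epsilon/2,\|x_0\|].$$

Its volume is at least $\epsilon^{m+1}/2$. For a point of $\Gamma$, define the slacks $s_i=c_i-q_i(x)$ for $i<m$ and $s_m=c_m-q_m(x)+2\xi^Tx$. Let $x$ maximize $\sum_i\log s_i$ on the sphere $\|x\|^2=\beta$.

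At the positive multiple of $x_0$ on this sphere, all slacks are at least $\epsilon$. They are at most 11 everywhere. Hence at $x$ they all lie in $[(\epsilon/11)^m,11]$. The Lagrange condition at $x$ is (6) with $\mu_i=s_m/s_i$. Since $\|x\|\ge\epsilon/2$, the multipliers lie in

$$Z_0=[1/R_0,R_0]^{m-1}\times[-R_0,R_0],\qquad R_0=2^{O(\ell)}.$$

The point $x$ satisfies the last two conditions in (7). It remains to find a point of $\Gamma$ for which the first holds as well.

The parameters can be recovered from $(z,x)$. Equation (6) determines $\xi$, and

$$c_i=q_i(x)+\frac{c_m-q_m(x)+2\xi^Tx}{\mu_i}\quad(i<m),\qquad\beta=\|x\|^2.\tag{8}$$

The resulting map $(z,x)\mapsto(c,\beta,\xi)$ is smooth where all $\mu_i>0$, and both spaces have dimension $m+n$. It therefore sends the null set $\{\det M(z)=0\}$ to a null set. By Fubini's theorem, for almost every $\xi$ only a null subset of $\Gamma$ leads to a singular $M(z)$.

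Let $\sigma_1(z)\le\sigma_2(z)\le\cdots$ be the singular values of $M(z)$, and put

$$Z=\{z\in Z_0:0<\sigma_1(z)<1/R\},\qquad Z_\xi=\{z\in Z:\|x(z)\|\le1\}.$$

For each $\mu$, the values of $\lambda$ occurring in $Z$ have measure at most $2n/R$. Thus $\operatorname{vol}Z\le2nR_0^{m-1}/R$.

Let $\Theta_\xi(z)$ be the vector (8) evaluated at $x=x(z)$. On $Z_\xi$ its Jacobian has the form $J_0+J_1M(z)^{-1}J_2$, where $\|J_a\|\le2^{O(\ell)}$. Since also $\|M(z)\|\le2^{O(\ell)}$, the $i$th largest singular value of the Jacobian is at most $2^{O(\ell)}/\sigma_i(z)$. Consequently,

$$|\det\Theta_\xi'(z)|\le\frac{2^{O(\ell)}}{\sigma_1(z)\cdots\sigma_m(z)}.$$

On the other hand, $\|x(z)\|\le1$ forces the component of $g(\mu)$ along the $i$th singular vector to be at most $\sigma_i(z)$ in absolute value. These components are independent normal variables, so for fixed $z$,

$$\Pr(z\in Z_\xi)\le2^{O(\ell)}\sigma_1(z)\cdots\sigma_m(z).$$

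We multiply the two bounds and integrate over $Z$. By the area formula, the expectation of $\operatorname{vol}\Theta_\xi(Z_\xi)$ on our event is at most $2^{O(\ell)}/R$. Choose $R\ge R_0$ so that this is at most $\operatorname{vol}\Gamma/4$. By Markov's inequality, with probability at least $1/2$ we have both $\|\xi\|\le\epsilon$ and $\operatorname{vol}\Theta_\xi(Z_\xi)<\operatorname{vol}\Gamma$. Some point of $\Gamma$ then gives $\sigma_1(z)\ge1/R$. □

If $z$ satisfies (7), then for $z'$ near $z$,

$$x(z')-x(z)=M(z')^{-1}\big(g(\mu')-M(z')x(z)\big).$$

Hence $\|x(z')-x(z)\|\le\epsilon$ on a cube around $z$ of volume $\eta=2^{-O(\ell)}$, contained in $\mathcal B=[-2R,2R]^m$. The same identity shows that this remains true when $\xi$ is rounded to $O(\ell)$ bits. It is therefore enough to approximate the bounded solutions of (6) outside a subset of $\mathcal B$ of volume less than $\eta$.

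## 4. Reducing the dimension.

Throughout this section $D$ is an integer with $m\le D\le n$.

**4.1. A bound on the sum of the dimensions.** Given a list of polynomials, we attach a subspace to each region in which one of them dominates the others. The total dimension does not depend on the length of the list.

LEMMA 4.1. *Let $p_1,\dots,p_N$ be polynomials in $z$ of degree at most $\Delta$, with coefficients of at most $b$ bits. In $n^3(N\Delta b\ell)^{O(1)}$ bit operations one can compute subspaces $V_1,\dots,V_N$ of $\mathbb R^n$ such that*

(i) $\sum_j\dim V_j\le3\big(n(\Delta+1)^{m-1}+(\Delta+1)^m\big)$;

(ii) $\operatorname{dist}(x,V_j)\le5\epsilon$ *whenever $z\in\mathcal B$, $x$ solves* (6), *$\|x\|\le2$, and*

$$|p_j(z)|\ge1,\qquad\sum_{i\ne j}p_i(z)^2\le\epsilon^2p_j(z)^2.\tag{9}$$

*Proof.* Equation (6) says that $\lambda x=Q(\mu)x-g(\mu)$. By induction,

$$\lambda^ax=Q(\mu)^ax-\sum_{e<a}\lambda^{a-1-e}Q(\mu)^eg(\mu).$$

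Let $w$ list the vectors $\mu^\alpha x$ and the scalars $z^\alpha$ for all monomials of degree at most $\Delta$. It follows that

$$(p_1(z)x,\dots,p_N(z)x)=Cw,\tag{10}$$

where $C$ is an explicit matrix that depends on neither $z$ nor $x$. It has at most $n(\Delta+1)^{m-1}+(\Delta+1)^m$ columns.

Choose $\gamma=2^{-O(\Delta\ell)}$ so that $\gamma\|w\|^2\le\epsilon^2$ for all $z\in\mathcal B$ and $\|x\|\le2$. Put

$$\Pi=C(C^TC+\gamma I)^{-1}C^T,$$

and let $\Pi_j$ be its $j$th diagonal block of order $n$. We take $V_j$ to be the span of the eigenvectors of $\Pi_j$ with eigenvalues at least $1/2$. Since $0\preceq\Pi\preceq I$,

$$\sum_j\dim V_j\le2\operatorname{tr}\Pi\le2\operatorname{rank}C,$$

which gives (i).

For (ii), let $y=Cw/p_j(z)$. Since $I-\Pi=\gamma(CC^T+\gamma I)^{-1}$, we have $y^T(I-\Pi)y\le\gamma\|w\|^2\le\epsilon^2$. By (9) and (10), $y$ is within $2\epsilon$ of the vector that has $x$ in block $j$ and zeros elsewhere. Hence $x^T(I-\Pi_j)x\le9\epsilon^2$, and so $\operatorname{dist}(x,V_j)^2\le18\epsilon^2$.

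All the matrices have order $n(N\Delta)^{O(1)}$. The logarithms of their norms and of $1/\gamma$ are at most $(N\Delta b\ell)^{O(1)}$. With that many bits, the Cholesky and Jacobi methods [10] compute the $\Pi_j$ and their spectral decompositions at the stated cost. The errors are absorbed by the constants 3 and 5. □

**4.2. Balanced cells.** Next we construct about $D^m$ regions of the form (9) that share a given set of points almost equally. Put

$$N_0=\binom{D+m}m,\qquad k=\lceil\log_2N_0\rceil,\qquad N=2^k,\qquad\kappa=\frac1{100k}.$$

Given polynomials $P_{i,0},P_{i,1}$ for $i=1,\dots,k$, we define for each $\sigma\in\{0,1\}^k$ the *cell*

$$\mathcal C_\sigma=\{z\in\mathcal B:\ P_{i,\sigma_i}(z)^2\ge(1+\kappa)P_{i,1-\sigma_i}(z)^2+1,\ i=1,\dots,k\}.\tag{11}$$

LEMMA 4.2. *Let $z_1,\dots,z_S\in\mathcal B$ have coordinates of $O(\ell)$ bits. Suppose that they are split into groups of $N_0$, on none of which a nonzero polynomial of degree at most $D$ vanishes identically. In $(SD\ell)^{O(1)}$ operations one can draw random polynomials $P_{i,0},P_{i,1}$ of degree at most $D$ with the following property. If at most $N/(1100k)$ cells are discarded after the draw, by any rule, then the expected fraction of the points in the remaining cells is at least $0.85$.*

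*Proof.* Let $v(z)\in\mathbb R^{N_0}$ be the vector of monomials of degree at most $D$. Following Forster [7], we first find a nonsingular $B$ such that the unit vectors $u_s=Bv(z_s)/\|Bv(z_s)\|$ satisfy

$$\Sigma\equiv\frac1S\sum_su_su_s^T\preceq\frac4{N_0}I.$$

Start with $B=I$. While the condition fails, find a rational $w$ of bounded bit length with $w^T\Sigma w\ge3\|w\|^2/N_0$, and multiply $B$ on the left by $I-ww^T/(2\|w\|^2)$. Each step lowers

$$\frac1S\sum_s\log\|Bv(z_s)\|^2-\frac2{N_0}\log|\det B|$$

by at least $(9/4-2\log2)/N_0$. In each group the vectors $v(z_s)$ have a nonzero determinant of $(D\ell)^{O(1)}$ bits. Hadamard's inequality, applied group by group, thus bounds the displayed quantity below by $-(D\ell)^{O(1)}$. The process stops after $(D\ell)^{O(1)}$ steps.

Scale $B$ so that $\|Bv(z_s)\|\ge2/\kappa$ for all $s$. Let $P_{i,e}(z)=g_{i,e}^TBv(z)$, where the $g_{i,e}$ are independent standard normal vectors.

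Fix $s$ and $i$, and let $(r,\phi)$ be the polar coordinates of $(g_{i,0}^Tu_s,g_{i,1}^Tu_s)$. If neither choice of $\sigma_i$ satisfies the inequality in (11), then $r^2\le\kappa$ or $|\cos2\phi|\le\kappa$. This has probability at most $2\kappa$. Hence $z_s$ lies in no cell with probability at most $1/50$.

Now take two points, and put $a=u_s^Tu_{s'}$. The sign of $P_{i,0}^2-P_{i,1}^2$ is the product of the signs of the independent polynomials $P_{i,0}\pm P_{i,1}$. For each of these, the signs at the two points have correlation $(2/\pi)\arcsin a$ (see [9]), which is at most $|a|$ in absolute value. The points therefore share a cell with probability at most $(1+a^2)^k/N$. This is at most $3/N$ when $a^2\le1/k$.

The mean of $a^2$ over all pairs is $\operatorname{tr}\Sigma^2\le8/N$, so the fraction of pairs with $a^2>1/k$ is at most $8k/N$. If $a_\sigma$ denotes the fraction of the points in $\mathcal C_\sigma$, we obtain

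$$\mathbb E\sum_\sigma a_\sigma^2\le\frac{11k}N.$$

By the Cauchy–Schwarz inequality, the discarded cells contain an expected fraction of at most $1/10$. Finally, rounding the $g_{i,e}$ to $O(\log(SD))$ bits changes the distribution of the points among the cells with probability at most $1/100$. □

To apply Lemma 4.1 we take $p_\sigma=\prod_iP_{i,\sigma_i}^E$. On $\mathcal C_\sigma$ we have $|p_\sigma|\ge1$ and $p_{\sigma'}^2\le(1+\kappa)^{-E}p_\sigma^2$ for all $\sigma'\ne\sigma$. Since $k=O(\ell)$, condition (9) holds on $\mathcal C_\sigma$ for some $E=O(\ell^2)$. The degree is then $\Delta=O(D\ell^3)$.

**4.3. Sampling.** The points will be drawn from the part of $\mathcal B$ that has not yet been treated. Call a set *elementary* if it is a Boolean combination of $O(\ell^2)$ polynomial inequalities of degree at most $2D$.

LEMMA 4.3. *Let $U\subseteq\mathcal B$ be elementary, with a description of $(D\ell)^{O(1)}$ bits, and suppose that $\operatorname{vol}U\ge\eta$. For a sufficiently small mesh $h=2^{-O(\ell)}$, one can sample in $(D\ell)^{O(1)}$ operations from a distribution $\nu$ on $U\cap h\mathbb Z^m$ such that every elementary $W$ satisfies*

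$$\nu(W)\le O\!\left(\frac{\operatorname{vol}(W\cap U)}{\operatorname{vol}U}\right)+\sqrt h.\tag{12}$$

*Proof.* With a fixed number of variables, cylindrical decomposition and quantifier elimination take polynomial time [3, Chapters 11 and 14]. We can therefore write $U$, up to a null set, as a disjoint union of polynomially many bands

$$\{(z',z_m):z'\in C,\ a(z')<z_m<b(z')\},$$

where $C$, $a$, and $b$ are explicit and semialgebraic. Split each $C$ into the sets on which $w\le b-a<2w$, where $w$ is a power of 2. Discard those with $w$ below a threshold $2^{-O(\ell)}$, and decompose the others in the same way, by induction on the dimension.

If the thresholds are small enough, we retain at least half of the volume of $U$. The retained part consists of polynomially many disjoint pieces

$$a_i(z_1,\dots,z_{i-1})<z_i<b_i(z_1,\dots,z_{i-1}),\qquad i=1,\dots,m,$$

on each of which $w_i\le b_i-a_i<2w_i$ for constants $w_i\ge2h$.

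Choose a piece with probability proportional to $\prod_iw_i$. Then choose $z_1,\dots,z_m$ in turn, uniformly among the admissible multiples of $h$. Each grid point receives probability $O(h^m/\operatorname{vol}U)$.

A line parallel to an axis meets $W\cap U$ in $O(D\ell^2)$ intervals. We can thus replace summation by integration, one coordinate at a time. The number of grid points in $W\cap U$, multiplied by $h^m$, is at most $\operatorname{vol}(W\cap U)+O(hD\ell^2R^{m-1})$. This gives (12) for small $h$. □

**4.4. The algorithm.** The three lemmas are combined as follows.

ALGORITHM SPLIT.

**Input:** $q_1,\dots,q_m$, an integer $D$, and a tolerance $\epsilon$.
**Output:** a list $\mathcal V$ of subspaces.

1. Put one coordinate axis in $\mathcal V$.
2. Perform $O(\ell)$ independent trials. In each trial draw $\xi$, set $U\leftarrow\mathcal B$, and perform $O(\ell)$ rounds of steps (a)–(d):
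   - (a) Draw $S=D^{O(1)}$ independent points from $U$ by Lemma 4.3.
   - (b) Construct the cells $\mathcal C_\sigma$ by Lemma 4.2.
   - (c) Compute the subspaces $V_\sigma$ by Lemma 4.1. Call $\sigma$ *light* if $\dim V_\sigma$ is at most $1100k$ times the average of these dimensions.
   - (d) For every light $\sigma$, add $V_\sigma$ to $\mathcal V$ and remove $\mathcal C_\sigma$ from $U$.

A round is skipped if step (a) retains no piece or if the hypothesis of Lemma 4.2 fails.

THEOREM 4.1. *There is a constant $c=c(m)$ such that Algorithm SPLIT returns at most $\ell^cD^m$ subspaces of dimension at most $\ell^cn/D$. It uses $n^3(D\ell)^{O(1)}$ bit operations. The subspaces form an $O(\epsilon)$-cover with probability at least $1-2^{-(m+3)\ell}$.*

*Proof.* There are $O(\ell^2)$ rounds, each with $N=\Theta(D^m)$ cells. By Lemma 4.1(i), a light subspace has dimension

$$O\!\left(k\,\frac{n\Delta^{m-1}+\Delta^m}{D^m}\right)\le\ell^{O(1)}\frac nD.$$

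The operation count follows from the three lemmas.

Consider a round in which $\operatorname{vol}U\ge\eta$, and let $W$ be the union of the light cells. By (12), the zero set of a nonzero polynomial of degree at most $D$ has probability at most $\sqrt h$. Hence the hypothesis of Lemma 4.2 fails with probability at most $S\sqrt h\le1/100$. At most $N/(1100k)$ cells are not light, so the conclusion of that lemma applies to $W$.

A union of cells is determined by $2k$ polynomial inequalities of degree $2D$ and a subset of $\{0,1\}^k$. The class of all such unions therefore has VC-dimension $D^{O(1)}$. By the Vapnik–Chervonenkis theorem [17], a sample of size $D^{O(1)}$ estimates $\nu$ to within $1/10$ on the whole class, with probability at least $99/100$. Thus $\mathbb E\,\nu(W)\ge1/2$. By (12), the round removes in expectation a constant fraction of the volume of $U$. After $O(\ell)$ rounds we have $\operatorname{vol}U<\eta$ with probability at least $1/2$, whatever the value of $\xi$.

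Fix $x_0$ with $\epsilon\le\|x_0\|\le1$. With probability at least $1/4$, a trial both provides a point $z$ satisfying (7) and ends with $\operatorname{vol}U<\eta$. In that case some light cell $\mathcal C_\sigma$ contains a point $z'$ with $\|x(z')-x(z)\|\le\epsilon$. By Lemma 4.1(ii), $x(z)$ is within $6\epsilon$ of $V_\sigma$. Projecting onto $V_\sigma$ and rescaling to the norm $\|x_0\|$ changes each $q_i$ by $O(\epsilon)$. If the projection is zero, or if $\|x_0\|<\epsilon$, then $\|x_0\|=O(\epsilon)$ and the axis from step 1 serves instead.

Finally, it suffices to consider one $x_0$ for each cube of a grid of side $\epsilon$ that meets the set of values $(\|x\|,q_1(x),\dots,q_m(x))$. There are $2^{O(\ell)}$ such cubes, so $O(\ell)$ trials give the stated probability. □

## 5. Solving the problems.

**5.1. Recursion.** A single call with $D=n$ already shows that a cover by $n^m\ell^{O(1)}$ subspaces of dimension $\ell^{O(1)}$ exists. To compute a cover quickly, we use a small $D$ repeatedly.

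*Proof of Theorem* 2.1. Take $c$ to be an integer, and let $a=\lceil\ell^{c(m+1)/\delta}\rceil$ and $D=a\ell^c$. Starting from $\mathbb R^n$, apply SPLIT to the restrictions of the $q_i$ to every subspace of dimension greater than $D$. We keep the same $\ell$ throughout and drop zero subspaces.

Each call divides the dimension by at least $a$. It produces at most $\ell^cD^m\le a^{m+\delta}$ subspaces. At depth $i$, where necessarily $a^i\le n$, there are thus at most $a^{i(m+\delta)}\le n^{m+\delta}$ subspaces. Their total cost is

$$a^{i(m+\delta)}(n/a^i)^3\ell^{O(1)}\le(n^{m+\delta}+n^3)\ell^{O(1)}.$$

There are at most $\ell$ levels. Each adds an error $O(\epsilon)$, including the error from rounding the bases and the restricted data. A union bound over the calls gives the probability, and we finish by replacing $\epsilon$ with $\epsilon/O(\ell)$. Each basis is stored in the coordinates of its parent, so mapping a vector back to $\mathbb R^n$ costs $n^2\ell^{O(1)}$. □

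**5.2. The small problems.** We use the following result [5] (see also [2, 11]). Consider a quadratic program with a fixed number of quadratic constraints, one of which is strictly convex. In time polynomial in its bit size and in $\log(1/\epsilon)$, one can either prove that it is infeasible or find an $\epsilon$-feasible point whose objective value is at most $\epsilon$ above that of every feasible point. On a subspace of dimension $\ell^{O(1)}$ this costs $\ell^{O(1)}$.

*Proof of Theorem* 2.2. For (3), compute an $\epsilon'$-cover, where $\epsilon'$ is a small constant multiple of $\epsilon$. On each subspace, solve the problem to accuracy $\epsilon'$ with $c_i$ replaced by $c_i+\epsilon'$. Return the best point found, scaled into the ball, or report infeasibility if there is none. Correctness follows from Definition 2.1.

For (2), let $\omega_1,\dots,\omega_m$ be the vertices of a simplex containing $[-1,1]^d$, and write $h=(h_1,\dots,h_d)$. Compute a cover for the $m$ functions $h_0+\omega_j^Th$, after removing their constants and scaling. Every $h_0+t^Th$ is a convex combination of these functions, so restricting $x$ to the cover changes $\mathcal G$ by $O(\epsilon')$. On each subspace we introduce variables equal to $h_1(x),\dots,h_d(x)$ and a redundant ball constraint. This turns (2) into a quadratic program with a fixed number of constraints. □

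**5.3. Total least squares.** Suppose that there are $p$ data sources, where $p$ is fixed, and that the matrix $A_j$ is perturbed by $E_jD_j$, with $D_j$ known and $D_1=I$. Eliminating the perturbations as in [4, section 2] gives

$$\min_{\|x\|\le\bar r}\Big\{\sum_{j=1}^p\frac{\|A_jx-b_j\|^2}{\|D_jx\|^2+1}+\rho\|Lx\|^2\Big\}.\tag{13}$$

For $p=1$ this is (1) restricted to a ball. A suitable $\bar r$ is given in [4, 18] under the attainability condition of [4].

THEOREM 5.1. *Suppose that the quadratic functions in* (13) *are given by their coefficients, and that these coefficients, $\rho\geq0$, and $\bar r$ are at most $2^{O(\ell)}$ in absolute value. A randomized computation of cost $(n^{2p+\delta}+n^3)\ell^{O(1)}$, which does not depend on $\rho$, succeeds with probability at least $1-\epsilon$. After it succeeds, a globally $\epsilon$-optimal point of* (13) *is found for each such $\rho$ at cost $n^{2p+\delta}\ell^{O(1)}$.*

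*Proof.* After scaling, apply Theorem 2.1 to the $m=2p$ functions $\|A_jx-b_j\|^2$ for $j\ge1$, $-\|D_jx\|^2$ for $j\ge2$, and $\|Lx\|^2$. For fixed $\|x\|$, the objective is nondecreasing and $2^{O(\ell)}$-Lipschitz in their values. A cover of accuracy $2^{-O(\ell)}$ therefore suffices.

On each subspace, minimize $\sum_j\beta_j+\rho\|Lx\|^2$ subject to

$$\|x\|\le\bar r,\qquad1\le\alpha_j\le1+\|D_jx\|^2,\qquad\|A_jx-b_j\|^2\le\alpha_j\beta_j,$$

and a sufficiently large ball constraint, again to accuracy $2^{-O(\ell)}$. □

## 6. The lower bound.

Problem (2) has $m-1$ parameters, yet we must make it search through almost $n^m$ cases. The extra factor comes from the norm constraint, which lets us compose two polynomials of degree $r$ while multiplying the dimension by only about $r$. This is in the spirit of the baby-step giant-step method of [15]. It costs about $r$ bits of precision, so we apply it several times with a small $r$.

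**6.1. A substitution lemma.** In this section $r\to\infty$, and $\tilde O$ hides powers of $\log r$. A number is *moderate* if its absolute value is at most $2^{\tilde O(r)}$. Coefficients obtained by approximation are rounded to $\tilde O(r)$ bits. We write $T_r$ for the Chebyshev polynomial and $\hat x=(1,x)$.

A *family of size* $s$ is a function $P(t,y,x)$ that is quadratic in $x\in\mathbb R^s$. Here $t\in\mathbb R^d$, and $y$ is a vector of $\tilde O(1)$ further parameters in $[0,1]$. Its *value* is $P^*(t,y)=\min_{\|x\|=1}P(t,y,x)$. The family is *standard* if

$$P=K\|t\|^2+\hat x^TH(t,y)\hat x,$$

where $H$ is affine in $(t,y)$ and all coefficients are moderate.

A function of $t$ is *simple* if it has the form $f_0(T_r(t_1))f_1(t_1)\cdots f_d(t_d)$, where the $f_i$ are polynomials of degree $\tilde O(r)$ bounded by 1 on $[-1,1]$.

LEMMA 6.1. *Fix $\theta>0$, and consider a family of size $s\le r^{O(1)}$ of the form*

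$$P=\sum_e\pi_e(t)\,\hat x^TH_e(y)\hat x.\tag{14}$$

*Suppose that there are $\tilde O(1)$ terms, that each $\pi_e$ is simple, and that each $H_e$ is affine with moderate coefficients. Then one can construct a standard family $P'$ of size $\tilde O(rs+r^2)$, with $K\ge1$, such that for all $y$*

(i) $P'^*\ge\min\{P^*,1\}-\theta$ *for* $t\in[-1,1]^d$;

(ii) $P'^*\ge1$ *for* $t\notin[-1,1]^d$;

(iii) $P'^*\le P^*+\theta$ *for* $t\in[-1/2,1/2]^d$.

*Proof. Step* 1: *removing the composition.* Let $t\in[-1,1]^d$, and write $T=T_r(t_1)$ and $\pi_e=f_e(T)\tilde\pi_e(t)$. For $j=2,\dots,N+1$ put $\rho_j=1/(j-T)\in(0,1]$.

We first approximate $f_e$ by a combination of the $\rho_j$. Let $N\ge2\deg f_e$ and $q(T)=\prod_j(j-T)$, and let $p$ consist of the terms of $f_eq$ of degree less than $N$. The omitted coefficients have total size at most $2^{O(N)}(N+1)^{N/2}$, whereas $q\ge N!$ on $[-1,1]$. Hence $|f_e-p/q|\le2^{-N}$ for large $N$. In partial fractions,

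$$p/q=\sum_jc_{ej}\rho_j,\qquad|c_{ej}|\le N^{O(N)}.$$

For a suitable $N=\tilde O(r)$, replacing each $f_e$ by this sum changes $P$ by at most $\theta/8$ on the unit ball.

Introduce variables $u_j\in\mathbb R^{s+1}$. On the ellipsoid $\|x\|^2+\tau^2\|u\|^2=1$, consider

$$P_1=\sum_{e,j}c_{ej}\tilde\pi_e(t)\,u_j^TH_e(y)\hat x+\Lambda\sum_j\big[(j-T)\|u_j\|^2-2u_j^T\hat x+2\rho_j\big].\tag{15}$$

With $\bar u_j=\rho_j\hat x$, the $j$th bracket equals $(j-T)\|u_j-\bar u_j\|^2+\rho_j(1-\|x\|^2)$. Since $\rho_2\ge1/3$, there is a moderate $W$, independent of $\Lambda$ and $\tau$, such that

$$P_1\ge P^*-\theta/8-W\|u-\bar u\|+\Lambda\|u-\bar u\|^2+(\Lambda/3-W)(1-\|x\|^2).$$

Thus $P_1\ge P^*-\theta/4$ for a moderate $\Lambda$.

Conversely, let $x^*$ attain $P^*$, and take $x=\beta x^*$ and $u=\bar u$. For small $\tau$, some $\beta\in[0,1]$ puts this point on the ellipsoid, and $1-\beta^2\le2N\tau^2$. Hence $P_1\le P^*+\theta/4$ at this point for a moderate $1/\tau$.

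On the ellipsoid we have the identity

$$T\|u\|^2=\tau^{-2}\,T\,(1-\|x\|^2).$$

We substitute it into (15). This is the main point of the construction: *in each term, the polynomial in $t$ can now be applied to $\hat x$ rather than to the much longer vector $u$.* We also replace $2\Lambda\sum_j\rho_j$ by a truncated geometric series in $T$, with error at most $\theta/4$. The truncation is a polynomial $\varphi(t_1)$ of degree $\tilde O(r^2)$ that is moderate on $[-1,1]$.

In the variables $X=(x,\tau u)$, we have obtained a family whose value is within $\theta/2$ of $P^*$. It has the form $F(y,X,\bar v)$, where $\bar v$ lists

$$\tilde\pi_e(t)\hat x\ \text{ for all }e,\qquad T_r(t_1)\hat x,\qquad\varphi(t_1).$$

The function $F$ has moderate coefficients and does not involve $t$. It is quadratic in $(X,\bar v)$, affine in $\bar v$, and affine in $y$.

*Step* 2: *linearization.* We generate $\bar v$ by multiplying by one univariate factor at a time. For each factor, we run the recurrence $T_{a+1}=2t_iT_a-T_{a-1}$ and take the combination given by the Chebyshev coefficients of the factor. This is a triangular system of $\tilde O(rs+r^2)$ linear equations with coefficients affine in $t$. For $t\in[-1,1]^d$, an error grows at most linearly along the recurrence. The solution is therefore moderate, and errors in the equations are amplified by at most a moderate factor.

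To control $t$, we append the equations

$$w_{i,a+1}=\tfrac32t_iw_{i,a},\qquad w_{i,0}=1,\qquad0\le a<G,\quad1\le i\le d.\tag{16}$$

Let $v$ be the vector of all the unknowns, and put $Z=(1,X,\tau_1v)$. Introduce vectors $Y_1,\dots,Y_d$ of the same length as $Z$; the intended value of $Y_i$ is $t_iZ$. In each equation, replace every product of $t_i$ with an entry of $(1,X,v)$ by the corresponding entry of $Y_i$, divided by $\tau_1$ for entries of $v$. The vector of residuals is then an affine function $\mathcal R(X,v,Y)$.

On the ellipsoid $\|X\|^2+\tau_1^2\|v\|^2+\tau_2^2\|Y\|^2=1$, define

$$P'=F(y,X,v)+\gamma\|v\|^2+\Lambda_1\|\mathcal R\|^2+\Lambda_1\sum_i\big[\|Y_i\|^2-2t_iZ^TY_i+2t_i^2\big].\tag{17}$$

After scaling the variables, this is a standard family. Its $i$th bracket equals $\|Y_i-t_iZ\|^2+t_i^2\tau_2^2\|Y\|^2$.

We choose $\gamma,G,\tau_1,\Lambda_1,\tau_2$ in this order. All the requirements below are met with $G=\tilde O(r)$ and with $1/\gamma$, $1/\tau_1$, $\Lambda_1$, and $1/\tau_2$ moderate. First choose $\gamma$ so that $\gamma\|v\|^2\le\theta/8$ for the exact solution $v$, whenever $\|X\|\le1$ and $t\in[-1/2,1/2]^d$. This choice does not depend on $G$, because the solution of (16) then decays geometrically.

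Suppose that $P'\le1$ at some point, where $t\in\mathbb R^d$ is arbitrary. The function $|F|$ is at most a moderate multiple of $1+\|v\|$, and the other terms of (17) are nonnegative. Hence

$$\|v\|,\quad\Lambda_1\|\mathcal R\|^2,\quad\Lambda_1\|Y_i-t_iZ\|^2$$

are bounded by a moderate $W_1$ that depends only on $F$ and $\gamma$. By taking $\Lambda_1$ large, we make the errors in the original equations as small as required, and in particular at most $1/4$.

If $|t_i|\ge1$, then (16) gives $|w_{i,G}|\ge\frac12(3/2)^G$. We choose $G$ so that this exceeds $W_1$, which proves (ii). For $t\in[-1,1]^d$, the entries of $v$ used by $F$ are as close to $\bar v$ as required, and $\|Y\|=O(1)$. Thus $1-\|X\|^2\le\tau_1^2W_1^2+O(\tau_2^2)$. For small $\tau_1$ and $\tau_2$ we obtain $P'\ge F\ge P^*-\theta$, which proves (i).

For (iii), take a minimizer $X^*$ of the family from Step 1. Let $X=\beta X^*$, let $v$ be the exact solution, and let $Y_i=t_iZ$, with $\beta\in[0,1]$ chosen to put the point on the ellipsoid. Then $\mathcal R=0$, the last sum in (17) contributes $O(\Lambda_1\tau_2^2)$, and $1-\beta^2=O(\tau_1^2/\gamma+\tau_2^2)$. Hence $P'\le P^*+\theta$ for small $\tau_1$ and $\tau_2$. □

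**6.2. The reduction.**

*Proof of Theorem* 2.3. Suppose that an algorithm of cost $n^{m-\delta}\ell^c$ exists. Fix an integer $J$, to be chosen in terms of $m$, $\delta$, and $c$ only. Take a $k$-SAT formula with $\nu=mJw$ variables, adding dummy variables if necessary, and put $r=3\cdot2^w$. We may assume that no clause repeats a variable and that there are $E\le(2\nu+1)^k=\tilde O(1)$ clauses.

*Encoding the assignments.* Write $t=\cos\phi$. The range $\phi\in[\pi/3,2\pi/3]$ consists of $2^w$ arcs of length $\pi/r$, which we label by $\sigma\in\{0,1\}^w$. The middle third of the arc $\sigma$ corresponds to an interval $I_\sigma\subset[-1/2,1/2]$, and $T_r$ maps $I_\sigma$ onto $[-1/2,1/2]$.

For each $i\le w$, consider the even step function of $\phi$ that equals $\sigma_i$ on the arc $\sigma$ and zero off the arcs. Its Fejér mean of order $O(rE)$ is a polynomial $b_i:[-1,1]\to[0,1]$ with $|b_i-\sigma_i|\le1/(8E)$ on every $I_\sigma$.

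For $t\in[-1,1]^d$, define

$$\Theta(t)=\big(T_r(T_r(t_1)),T_r(t_2),\dots,T_r(t_d)\big),\qquad t^0=t,\quad t^{a+1}=\Theta(t^a).$$

The $mJ$ numbers $t_1^a,\dots,t_d^a,T_r(t_1^a)$, $0\le a<J$, form $d$ orbits of $T_r$. By choosing preimages backward along each orbit, we can place these numbers in any prescribed intervals $I_\sigma$.

Applying $b_1,\dots,b_w$ to the $mJ$ numbers gives $\nu$ values in $[0,1]$. Regard them as the probabilities that the variables are true, independently of one another. The expected number of violated clauses is

$$\Phi(t)=\sum_C\prod_{a<J}\pi_{C,a}(t^a),$$

where $C$ runs over the clauses and each $\pi_{C,a}$ is simple with values in $[0,1]$. If the formula is unsatisfiable, then $\Phi\ge1$ on $[-1,1]^d$. If it is satisfiable, then $\Phi(t)\le1/8$ at some point with $t^0,\dots,t^{J-1}\in[-1/2,1/2]^d$.

*Problem* (2). Start with the family $P_J=\sum_Cy_C$ of size 1. Given a standard family $P_{a+1}$, substitute $\Theta(t)$ for $t$ and $y_C\pi_{C,a}(t)$ for $y_C$. The result has the form (14), since the entries of $\Theta$ and their squares are simple. Let $P_a$ be the family given by Lemma 6.1 with $\theta=1/(8J)$.

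In $P_0$, set every $y_C$ equal to 1. We obtain

$$P(t,x)=K\|t\|^2+h_0(x)+t^Th(x)$$

in $\tilde O(r^{J+1})$ variables, with $K\ge1$ and moderate coefficients. Adding the errors of the $J$ steps gives

$$\begin{aligned}&P^*(t)\ge7/8\ \text{ for all }t\in\mathbb R^d&&\text{if the formula is unsatisfiable,}\\&P^*(t)\le1/4\ \text{ for some }t\in[-1,1]^d&&\text{if it is satisfiable.}\end{aligned}\tag{18}$$

In both cases $P^*\ge1$ outside $[-1,1]^d$. After normalization, solving (2) to accuracy $2^{-\tilde O(r)}$ decides the formula.

*Problem* (3). There is a moderate $R_0$ such that $P\ge1$ whenever $\|t\|\ge R_0$ and $\|x\|\le1$. Add a moderate positive multiple of $1-\|x\|^2$ to $h_0$, so that $P(t,\cdot)$ becomes concave for $\|t\|\le R_0$. If the formula is unsatisfiable, we now have $P\ge7/8$ for all $t$ and all $\|x\|\le1$.

Let $\omega_1,\dots,\omega_m$, of norm $O(R)$, be the vertices of a simplex in $\mathbb R^d$ containing the ball of radius $R$. On the ellipsoid $\|x\|^2+\|t\|^2/R^2\le1$, consider the quadratic functions

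$$G_j(x,t)=h_0(x)+\omega_j^T\big(h(x)+2Kt\big)-K\|t\|^2,\qquad j=1,\dots,m.$$

Write $t$ as a convex combination of the $\omega_j$. The same combination of the $G_j$ equals $P(t,x)$. Hence $\max_jG_j\ge7/8$ throughout the ellipsoid if the formula is unsatisfiable.

If it is satisfiable, let $(t^*,x^*)$ minimize $P$ over $t\in\mathbb R^d$ and $\|x\|=1$. Then $t^*\in[-1,1]^d$ and $h(x^*)+2Kt^*=0$. Therefore $G_j(x^*,t^*)=P(t^*,x^*)\le1/4$ for every $j$. Shrinking $x^*$ by a factor $1-O(R^{-2})$ puts the point in the ellipsoid and changes each $G_j$ by at most a moderate multiple of $1/R$. For a moderate $R$, all the $G_j$ are then at most $1/2$.

The problem of minimizing $G_m$ on the ellipsoid subject to $G_j\le1/2$, $j<m$, has the form (3) after scaling. Solving it to accuracy $2^{-\tilde O(r)}$ decides the formula.

*Running time.* In both problems $n=\tilde O(r^{J+1})$ and $\ell=\tilde O(r)$. Each equation in $\mathcal R$ has $\tilde O(r^2)$ terms, so the instance is constructed in $\tilde O(r^{2(J+1)+c_0})$ operations, where $c_0$ is an absolute constant. The assumed algorithm uses $\tilde O(r^{(J+1)(m-\delta)+c})$ operations.

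Since $m-\delta>2$, we can choose $J$ so that both exponents are at most $J(m-\delta/2)$. As $2^\nu=(r/3)^{mJ}$, we decide $k$-SAT in time $O(2^{(1-\delta/(3m))\nu})$ for every fixed $k$. This contradicts the randomized SETH. □
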